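# HOW FAR MUST DATA BE MOVED TO MAKE A KERNEL ESTIMATOR UNIMODAL?

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the least $L_1$ distance, $\widehat D$, through which a sample must be moved to make a kernel density estimator, with bandwidth $h\asymp n^{-1/5}$, unimodal. Hall and Kang (2005) showed that $h^2\widehat D\to0$ for smooth kernels and smooth unimodal densities with tails of size $|x|^{-\alpha}$, $\alpha>8$, and stated that the restriction on $\alpha$ can be weakened. We show that for compactly supported kernels it cannot. For the Gaussian kernel, and smooth unimodal densities with a quadratic mode and regular tails of polynomial ($\alpha>2$) or Weibull type, we determine $\widehat D$, with its exact constant, up to a term of order $h^{-1}$. That term is negligible precisely when one tail is polynomial or has Weibull exponent less than $4/3$. The sharpened estimator then ends in a flat ledge, and the test of unimodality that calibrates $\widehat D$ by resampling from this estimator rejects a true null hypothesis with probability tending to 1. The test fails in this way for the logistic density and for every Student's $t$ density.

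*Key words and phrases:* Bootstrap, data sharpening, heavy tailed distributions, lower bound, test of unimodality, Wasserstein distance.

## 1. Introduction

Data sharpening imposes a shape on a kernel estimator by moving the observations, leaving their weights and the bandwidth alone. Each observation therefore keeps its bump, and in a sparse tail the bumps must be brought close enough together to merge. This raises two questions: how close is close enough, and how far must the data travel to get there?

Sharpening under shape constraints was proposed by Braun and Hall (2001). Hall and Kang (2005) developed its theory for unimodality and $L_1$ distance. They showed that if the least distance $\widehat D$ satisfies $h^2\widehat D\to0$, then data away from the mode and the tails are unlikely to be moved at all. They bounded the cost of repairing the mode by $O_p(h^{-1})$, and that of repairing a tail of size $x^{-\alpha}$ by $o_p(h^{-2})$ when $\alpha>8$, adding that a longer argument would relax this restriction. They also suggested using $\widehat D$ as a test statistic. Related work includes an algorithm due to Wolters (2012) and the constraints on excess mass treated by Hall and Ooi (2004). Cumings-Menon (2017) and Matsuda and Wong (2026) studied optimal transport onto shape-constrained classes, without requiring the result to be an equally weighted kernel estimator.

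In this paper we give lower bounds for $\widehat D$. A short argument shows that the exponent 8 cannot be lowered for any compactly supported kernel. Our main results concern the Gaussian kernel, which Hall and Kang used in their numerical work, and densities with a quadratic mode and regular polynomial or Weibull tails. Here we obtain a lower bound with an explicit constant, and a construction that attains it up to a term of order $h^{-1}$. When the tails dominate that term we also identify the asymptotic form of every optimal sharpening.

The cause of the lower bound is a floor. Except on a set carrying very little mass, a unimodal Gaussian kernel estimator cannot fall below a certain multiple of $(\log n)^{1/2}/(nh)$. The true density does fall below this level, and the sample pays for the difference. A resample from the sharpened estimator does not pay again, because its tails have already been compressed. This is why the bootstrap test fails. It is well known that tails affect Silverman's (1981) critical bandwidth test; see Hall and York (2001). The effect found here comes from a polynomially large number of observations, and is deterministic to first order.

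The closest precedents for the floor lie in approximation theory. Turner, Liu and Rigollet (2020) showed that equally weighted kernel estimators approximate very low densities poorly. Ma, Wu and Yang (2024) showed that, within constant factors and for a range of interval lengths, $\{\log(1/\epsilon)\}^{1/2}$ Gaussian components per unit length are necessary and sufficient for worst-case accuracy $\epsilon$. Kashyap and Krishnapur (2020) used the ripple in equally spaced Gaussian mixtures to produce many modes. We need a bound that holds for all unimodal configurations and has the exact constant, since bounds on the order of $\widehat D$ would not separate it from its bootstrap version.

Section 2 defines the estimator and the test. Results are stated in Section 3, illustrated in Section 4 and proved in Section 5.

## 2. Methodology

Let $\mathcal X=\{X_1,\dots,X_n\}$ be a random sample from a density $f$ with distribution function $F=1-\bar F$. For any collection $\mathcal Z$ of $n$ real numbers, ties allowed, put
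$$\hat f_{\mathcal Z}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-Z_i}h\Big),\qquad N_{\mathcal Z}(x)=\#\{i:Z_i\le x\},\qquad \bar N_{\mathcal Z}=n-N_{\mathcal Z}.$$
Throughout, $h$ is nonrandom and $h\asymp n^{-1/5}$, meaning that the ratio is bounded away from zero and infinity. Monotonicity is understood in the weak sense.

Call $\mathcal Z$ *feasible* if $\hat f_{\mathcal Z}$ is unimodal, and let $\widehat D=\widehat D(\mathcal X)$ be the infimum of $\sum_i|X_i-Z_i|$ over feasible $\mathcal Z$. The best labelling of $\mathcal Z$ preserves order, and so
$$\widehat D=\inf\{\|N_{\mathcal Z}-N_{\mathcal X}\|:\mathcal Z\text{ feasible}\},\tag{2.1}$$
where $\|\cdot\|$ is the $L_1$ norm on the line. When $K$ is the standard Normal density $\phi$, the feasible set is closed and nonempty, so the infimum is attained. We then write $\mathcal Y$ for any measurable choice of minimiser.

Hall and Kang proposed rejecting unimodality for large $\widehat D$, with a critical value found by resampling from a unimodal distribution. They named the constrained distribution as one candidate, and we take this to mean the distribution with density $\hat f_{\mathcal Y}$. Thus, given $\mathcal X$, let $\mathcal X^*$ be a sample of size $n$ from $\hat f_{\mathcal Y}$, and compute $\widehat D^*=\widehat D(\mathcal X^*)$ with the same bandwidth. The test rejects when
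$$\hat p=P(\widehat D^*\ge\widehat D\mid\mathcal X)$$
is less than the nominal level.

## 3. Theoretical Properties

We begin with compactly supported kernels.

**Theorem 3.1.** *Let $K$ be a compactly supported probability density, and suppose $f(x)\asymp x^{-\alpha}$ as $x\to\infty$, where $\alpha>1$. Fix $x_0$. There exists $c>0$ such that, with probability tending to 1,*
$$\sum_{i=1}^n|X_i-Z_i|\ge c\,h^{-1-8/\alpha}$$
*for every $\mathcal Z$ for which $\hat f_{\mathcal Z}$ is either unimodal or decreasing on $(x_0,\infty)$.*

Hence for each $\alpha\le8$ both the conclusion of Hall and Kang's Theorem 3.3 and their condition (3.3) fail. That condition is only sufficient for the central data to be left unaltered, and we do not assert that those data are moved.

From now on $K=\phi$. Assume that $f$ is positive and continuously differentiable on the line, that $xf'(x)<0$ for $x\ne0$, and that $f''$ exists and is continuous near 0, with $f''(0)<0$. Assume also that
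$$-f'(x)/f(x)\sim\alpha x^{\beta-1}\quad\text{as }x\to\infty,\tag{3.1}$$
where either $\beta>0$ and $\alpha>0$, or $\beta=0$ and $\alpha>2$. Require the same of $f(-x)$, possibly with other values of $\alpha$ and $\beta$. Call these assumptions (C). The case $\beta=0$ is that of a polynomial tail, and otherwise $\beta$ is the Weibull exponent.

We define quantities for the right tail. Those for the left are obtained from $f(-x)$, and subscripts $\pm$ distinguish the two when necessary. Put $L(x)=x^{1-\beta}/\alpha$. Let $\gamma=1/\alpha$ if $\beta=0$, and $\gamma=0$ otherwise. For large $n$ define $\lambda$, $\xi>0$ and $\ell$ by
$$\lambda=\frac1{\pi h}\Big\{\frac{(1+4\gamma)\log n}{10}\Big\}^{1/2},\qquad nf(\xi)=\lambda,\qquad \ell=L(\xi).\tag{3.2}$$
The floor has height $\lambda/n$, the density crosses it at $\xi$, and $\ell$ is the scale on which the density changes there. Finally, put
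$$w=\frac1{1-\gamma}\Big\{\frac{1-\gamma}\gamma\big(1-2^{-\gamma/(1-\gamma)}\big)\Big\}^{1-\gamma},\qquad J=\frac{w^2}{1-2\gamma},$$
$$d_\pm=J_\pm\lambda_\pm\ell_\pm^2,\qquad d=d_++d_-.$$
Here and below, formulae at $\gamma=0$ are read as limits; in that case $w=\log2$.

**Theorem 3.2.** *If $K=\phi$ and* (C) *holds, then*
$$\{1-o_p(1)\}\,d\le\widehat D\le\{1+o_p(1)\}\,d+O_p(h^{-1}),\tag{3.3}$$
*and $\liminf P(h\widehat D>A)>0$ for each $A>0$. In particular, $\widehat D=O_p(h^{-1})$ if and only if $\min(\beta_+,\beta_-)\ge4/3$. Otherwise $\widehat D/d\to1$ in probability.*

Thus the rate that Hall and Kang obtained near the mode cannot be improved, and under (C) it extends to the whole sample exactly when both Weibull exponents are at least $4/3$.

Next we describe where the data go. On $\mathcal S=(-1/\gamma,\infty)$ define
$$u(s)=(1+\gamma s)^{-1/\gamma},\qquad U(s)=\int_s^\infty u=\frac{(1+\gamma s)^{1-1/\gamma}}{1-\gamma}.$$
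Let $s_1$ solve $U(s_1)=2w$, and put $s_2=s_1+w$ and $s_3=s_1+2w$. Define $V_0(s)=U(s)$ for $s\le s_1$, and $V_0(s)=(s_3-s)_+$ for $s>s_1$. For $x>0$ put
$$\Delta(x)=\lambda\ell\,(U-V_0)\{(x-\xi)/\ell\}.$$
For $x<0$ put $\Delta(x)=-\Delta_-(-x)$, where $\Delta_-$ is the corresponding function for the left tail. We shall see that $\|\Delta\|=d$ for large $n$.

**Theorem 3.3.** *Assume $K=\phi$,* (C) *holds and $\min(\beta_+,\beta_-)<4/3$. Then*
$$\|N_{\mathcal Y}-N_{\mathcal X}-\Delta\|=o_p(d).\tag{3.4}$$
*If also $\liminf d_+/d>0$, then for $s\in\mathcal S$, in probability,*
$$\frac n\lambda\,\hat f_{\mathcal Y}(\xi+\ell s)\to\begin{cases}u(s),&s<s_1,\\ 1,&s_1<s<s_3,\\ 0,&s>s_3.\end{cases}\tag{3.5}$$

Since $u(s_1)>1$, on this scale the estimator drops abruptly to the floor, runs along it, and then drops to zero. Avoiding flat steps in the tails was one of Hall and Kang's reasons for preferring sharpening, but one such step remains in the limit. Nor is the limiting solution obtained simply by drawing outliers inwards. The mass between $s_1$ and $s_2$ moves outwards, and it equals the mass beyond $s_2$, which moves inwards.

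**Theorem 3.4.** *Let $K=\phi$. Assume either that* (C) *holds with $\min(\beta_+,\beta_-)<4/3$, or that $P(|X_1|>x)=x^{-\nu+o(1)}$ as $x\to\infty$, where $0<\nu\le1$. Then $\widehat D^*/\widehat D\to0$ and $\hat p\to0$ in probability. At every fixed positive level, the test therefore rejects with probability tending to 1.*

Multiplying the critical value by a constant, as Hall and York (2001) did for Silverman's test, cannot correct this.

## 4. Examples

For the standard logistic density $\alpha=\beta=1$ and $\ell=1$, so that, in probability,
$$\widehat D\sim\frac{(\log2)^2}{\pi h}\Big(\frac{2\log n}5\Big)^{1/2}.$$
The leading term exceeds the order of the remainder only by a factor $(\log n)^{1/2}$, and we make no claim about moderate samples.

Student's $t$ density with $\nu>1$ degrees of freedom satisfies (C) with $\beta=0$ and $\alpha=\nu+1$, and
$$d\asymp h^{-1-8/\alpha}(\log n)^{1/2-1/\alpha}.$$
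Among these densities, therefore, $h^2\widehat D\to0$ for the Gaussian kernel if and only if $\nu>7$. Hall and Kang's principal numerical example was $\nu=3$. There $J\approx1.731$ and $\widehat D\sim c\,(n/h)^{1/2}(\log n)^{1/4}$, with $c\approx0.148$. The two cases of Theorem 3.4 together cover all $\nu>0$, including the Cauchy density.

For the Normal density $\beta=2$ and $d\asymp h^{-1}(\log n)^{-1/2}$. Then $h\widehat D$ is bounded in probability but does not tend to zero. Our results do not determine the level of the test in this case.

## 5. Technical Arguments

The letters $c$ and $C$ denote positive constants, not depending on $n$, whose values may change. Arguments given for the right tail apply also to the left.

### 5.1. Proof of Theorem 3.1

We may take $K$ to be supported in $[-1,1]$. Put $t=A(nh)^{1/\alpha}$. Both $n\bar F(t)$ and $n\bar F(4t)$ are of size $nt^{1-\alpha}=A^{-\alpha}t/h$, which diverges and is $o(n)$. If $A$ is a sufficiently large constant then, with probability tending to 1,
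$$ct/h\le\bar N_{\mathcal X}(4t)\le\bar N_{\mathcal X}(t)\le\tfrac12\min\{n,t/(3h)\}.$$

If $\mathcal Z$ has no point beyond $3t$, then $\bar N_{\mathcal X}-\bar N_{\mathcal Z}\ge ct/h$ on $[3t,4t]$.

Suppose instead that it has such a point. Then either all its points exceed $2t$, or the shape constraint forces $\hat f_{\mathcal Z}>0$ on $(2t+h,3t-h)$. The latter requires at least $(t-2h)/(2h)$ points beyond $2t$. Hence $\bar N_{\mathcal Z}(2t)\ge\min\{n,t/(3h)\}$, and $\bar N_{\mathcal Z}-\bar N_{\mathcal X}\ge ct/h$ on $[t,2t]$.

In both cases $\sum|X_i-Z_i|\ge\|N_{\mathcal Z}-N_{\mathcal X}\|\ge ct^2/h\asymp h^{-1-8/\alpha}$.

### 5.2. The lower bound for the Gaussian kernel

Assume (C). Integrating (3.1) shows that, as $x\to\infty$ and locally uniformly on $\mathcal S$,
$$\frac{f\{x+sL(x)\}}{f(x)}\to u(s),\qquad\frac{L(x)f'\{x+sL(x)\}}{f(x)}\to u'(s).\tag{5.1}$$
Since $L'\to\gamma$, while $fL$ and $fL^2$ tend to zero, l'Hôpital's rule gives $\bar F\sim fL/(1-\gamma)$ and $\int_x^\infty\bar F\sim L(x)\bar F(x)/(1-2\gamma)$. Therefore
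$$U_n(s)\equiv n\bar F(\xi+\ell s)/(\lambda\ell)\to U(s).\tag{5.2}$$
The convergence is locally uniform together with two derivatives, and by Scheffé's lemma it holds in $L_1(s_1,\infty)$. Note too that $\lambda\ell^2=nf(\xi)L(\xi)^2=o(n)$.

Put $T=\exp(2\pi^2h^2\lambda^2)=n^{(1+4\gamma)/5}$. As $f(\xi)=n^{-4/5+o(1)}$, we have $\ell=n^{4\gamma/5+o(1)}$. Consequently, uniformly in $1\le x\le\xi+C\ell$,
$$\lambda\ell=T^{1+o(1)},\qquad T^{-1+o(1)}\le h/L(x)\le n^{-1/5+o(1)}.\tag{5.3}$$
By (5.1), (5.3) and continuity, uniformly in the same range and in $|y|\le2\log n$,
$$f(x+hy)/f(x)\to1,\qquad f'(x+hy)/f'(x)\to1.\tag{5.4}$$

The first lemma establishes the floor. We test the configuration against a band-limited function, a device familiar from packing bounds such as those of Cohn and Elkies (2003). Fourier transforms use the kernel $e^{-2\pi itx}$.

**Lemma 5.1.** *Fix $0<\epsilon<1/2$. Let $g=n\hat f_{\mathcal Z}$ be decreasing on $[z,\infty)$, with $g(z)\le(1-2\epsilon)\lambda$. Then $\int_z^\infty g=o(\lambda\ell)$, uniformly in such $\mathcal Z$ and $z$.*

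*Proof.* Measure length in units of $h$, so that $g$ becomes $G(x)=\sum_i\phi(x-Z_i)$. Put $\Lambda=(1-\epsilon)h\lambda$. Then $G\le(1-\epsilon)\Lambda$ on $[z,\infty)$, and so each unit interval there contains at most $\Lambda/\phi(1)$ points.

Choose a smooth, real, even function $\chi$, supported in $(-\frac12,\frac12)$, with $\int\chi=1$ and $\int\chi^2\le1+\epsilon$. Then $p=\hat\chi^2$ is nonnegative, $p(0)=1$, $\int p\le1+\epsilon$, and $\hat p$ is smooth and supported in $[-1,1]$. Define a Schwartz function $\mu$ by
$$\hat\mu(t)=\Lambda^{-1}\hat p(t/\Lambda)\,e^{2\pi^2t^2}.$$
Then $(\mu*\phi)(x)=p(\Lambda x)$ and $0<\int\mu\le(1+\epsilon)/\Lambda$. Each derivative of $\hat\mu$ is supported in $[-\Lambda,\Lambda]$, and is bounded by a polynomial in $\Lambda$ times $e^{2\pi^2\Lambda^2}=T^{(1-\epsilon)^2}$. Fourier inversion therefore gives, for large $n$,
$$\int(1+|y|)^{14}|\mu(y)|\,dy\le T^{1-\epsilon}.\tag{5.5}$$

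Put $R=T^{1/2}$. For each $Z_i\ge z+R$,
$$\begin{aligned}1&\le\sum_jp\{\Lambda(Z_i-Z_j)\}=\int G(Z_i-y)\mu(y)\,dy\\&\le1-\epsilon^2+\int_{|y|\le R}|G(Z_i-y)-G(Z_i)|\,|\mu(y)|\,dy+nTR^{-14}.\end{aligned}\tag{5.6}$$
The last term tends to zero, since $n\le T^5$. For $|y|\le R$, the bound on the number of points in a unit interval and the monotonicity of $G$ give
$$\sum_{Z_i\ge z+R}|G(Z_i-y)-G(Z_i)|\le C\Lambda(1+|y|)\int_z^\infty|G'|\le C\Lambda^2(1+|y|).$$
Summing (5.6) and using (5.5), we find that $O(\Lambda^2T^{1-\epsilon})$ points lie beyond $z+R$. A further $O(\Lambda R)$ lie in $[z,z+R]$. Points to the left of $z$ contribute at most $2G(z)$ to $\int_z^\infty G$, because $\int_x^\infty\phi\le2\phi(x)$ for $x\ge0$. The total is $O(T^{1-\epsilon}\log n)$, which is $o(\lambda\ell)$ by (5.3). ∎

Let $\mathcal V$ be the class of convex, decreasing functions $V:\mathcal S\to[0,\infty)$ such that $V'\le-1$ almost everywhere on $\{V>0\}$.

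**Lemma 5.2.** *The minimum of $\int_{\mathcal S}|V-U|$ over $\mathcal V$ equals $J$, and is attained only by $V_0$. Moreover $s_1<0$.*

*Proof.* The function $\Gamma(s)=U(s)+s$ is strictly convex, has its minimum at 0, and diverges at both ends of $\mathcal S$. For $t\ge\Gamma(0)$ let $a_t\le0\le b_t$ be the solutions of $\Gamma=t$. Let $V^t\in\mathcal V$ equal $U$ to the left of $a_t$, and $(t-s)_+$ to the right.

Take $V\in\mathcal V$. If $V(0)\le U(0)$, put $t=\Gamma(0)$. Then $V\le V^t\le U$ on $[0,\infty)$. Otherwise, since $V$ eventually vanishes, $V(b)=U(b)$ for some $b>0$, and we put $t=\Gamma(b)$. The slope condition then gives $V\ge V^t\ge U$ on $[a_t,b_t]$, and $V\le V^t\le U$ beyond $b_t$.

In either case $V^t$ lies between $U$ and $V$ everywhere. Hence $\int|V-U|=\int|V-V^t|+H(t)$, where
$$H(t)=\int|V^t-U|=\int_{a_t}^{b_t}(t-\Gamma)+\int_{b_t}^t(\Gamma-t)+\int_t^\infty U.$$
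Now $H'(t)=(b_t-a_t)-(t-b_t)=U(a_t)-2U(b_t)$, which increases strictly from a negative value to infinity. At its unique zero, $U(a_t)=2U(b_t)$ and $b_t-a_t=U(b_t)$. Solving these equations gives
$$u(b_t)=\gamma^{-1}(1-\gamma)\{1-2^{-\gamma/(1-\gamma)}\},$$
so that $U(b_t)=w$ and $(a_t,b_t,t)=(s_1,s_2,s_3)$. Finally, with $I(s)=\int_s^\infty U=(1+\gamma s)U(s)/(1-2\gamma)$,
$$H(s_3)=w^2+2I(s_2)-I(s_1)=w^2+\frac{2\gamma w^2}{1-2\gamma}=J.\qquad∎$$

**Lemma 5.3.** *Along any sequence of values of $n$, let $\mathcal X$ and $\mathcal Z$ be nonrandom, with $\mathcal Z$ feasible and $\|N_{\mathcal Z}-N_{\mathcal X}\|=o(n)$. Suppose that, pointwise,*
$$N_{\mathcal X}/n\to F,\qquad\tilde U_n(s)\equiv\bar N_{\mathcal X}(\xi+\ell s)/(\lambda\ell)\to U(s)\quad(s\in\mathcal S).\tag{5.7}$$
*Put $D_+=\int_0^\infty|N_{\mathcal Z}-N_{\mathcal X}|$. Then $\liminf D_+/d_+\ge1$. If $D_+/d_+\to1$, then $\int_0^\infty|N_{\mathcal Z}-N_{\mathcal X}-\Delta|=o(d_+)$ and $\hat f_{\mathcal Z}$ has the limit at* (3.5).

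*Proof.* The distribution with density $\hat f_{\mathcal Z}$ converges weakly to $F$. Its modes stay bounded, since otherwise $F$ would be convex or concave on the whole line.

Put $\tilde V_n(s)=\bar N_{\mathcal Z}(\xi+\ell s)/(\lambda\ell)$, so that
$$D_+=\lambda\ell^2\int_{-\xi/\ell}^\infty|\tilde V_n-\tilde U_n|.$$
Consider any subsequence on which $D_+/d_+$ is bounded. The decreasing functions $\tilde V_n$ are locally bounded on $\mathcal S$, uniformly in $n$. Along a further subsequence they converge to a decreasing function $V$ at its continuity points.

The function
$$V_n(s)=\frac n{\lambda\ell}\int_{\xi+\ell s}^\infty\hat f_{\mathcal Z}$$
is the convolution of $\tilde V_n$ with a Normal density of standard deviation $h/\ell$. It has the same limit, because $0\le\tilde V_n\le n$ and $h\log n/\ell\to0$. Since $\xi+\ell s\to\infty$, the function $V_n$ is eventually convex on each compact subinterval of $\mathcal S$. Hence $V$ is convex, and wherever it is differentiable,
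$$n\hat f_{\mathcal Z}(\xi+\ell s)/\lambda=-V_n'(s)\to-V'(s).$$
If this limit is less than 1, then Lemma 5.1 gives $V(s)=0$. So $V\in\mathcal V$, and the first assertion follows from Fatou's lemma and Lemma 5.2.

If $D_+/d_+\to1$, every such limit $V$ must be $V_0$, which gives (3.5). Furthermore $\tilde U_n-\tilde V_n\to U-V_0$ pointwise, and the $L_1$ norms on $(-\xi/\ell,\infty)$ converge to the norm of the limit. Scheffé's lemma gives convergence in $L_1$. ∎

### 5.3. A construction attaining the bound

For use in Theorem 3.4 we carry out the construction for a resample as well as for the sample.

**Proposition 5.4.** *Assume* (C). *Let $N$ be the counting function either of $\mathcal X$, or of a sample of size $n$ drawn from the unconstrained estimator $\hat f_{\mathcal X}$. Then*
$$\inf\{\|N_{\mathcal Z}-N-\Delta\|:\mathcal Z\text{ feasible}\}=o_p(d)+O_p(h^{-1}).$$

It would be too expensive to remove all the sampling noise. The next lemma retains most of it while bounding its second derivative. It does so by truncating scale by scale, in the manner of wavelet thresholding (Donoho and Johnstone (1994)). For a random variable $Y$ write $\|Y\|_r=(E|Y|^r)^{1/r}$.

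**Lemma 5.5.** *Let $e$ be a bounded, measurable random function on a compact interval $I$, and let $v^{-1}\le b\le|I|$. Suppose that on $I$,*
$$\|e(x)\|_6\le C_0(v|I|)^{1/2},\qquad\|e(x)-e(y)\|_6\le C_0(1+v|x-y|)^{1/2}.$$
*For each $\epsilon>0$ there is a smooth random function $W$ such that, on $I$,*
$$|W^{(r)}|\le\epsilon\,v^{1/2}b^{-3/2}|I|^{2-r}\quad(r=0,1,2),\qquad\|e(x)-W(x)\|_3\le C(vb)^{1/2},$$
*where $C$ depends only on $C_0$ and $\epsilon$.*

*Proof.* Extend $e$ beyond $I$ by its values at the endpoints. Let $j_0$ be the largest integer with $2^{j_0}b\le|I|$. Fix a smooth probability density supported in $[-1,1]$, and let $\psi_j$ be its rescaling to $[-2^jb,2^jb]$ for $0\le j\le j_0$. Put $\psi_{j_0+1}=0$ and $e_j=(\psi_j-\psi_{j+1})*e$. Then
$$\psi_0*\psi_0*e=\sum_{j=0}^{j_0}(\psi_j+\psi_{j+1})*e_j.\tag{5.8}$$
By Minkowski's inequality, $\|e_j(x)\|_6\le C(2^jvb)^{1/2}$ and $\|(e-\psi_0*\psi_0*e)(x)\|_3\le C(vb)^{1/2}$.

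Define $W$ by the right side of (5.8), with $e_j(x)$ replaced by the nearest point of $[-\tau_j,\tau_j]$, where $\tau_j=c\,\epsilon\,(vb)^{1/2}2^{3j/2}$. Then $|W^{(r)}|\le C\sum_j\tau_j(2^jb)^{-r}$, which gives the first bounds if $c$ is small. The replacement changes $e_j(x)$ by at most $e_j(x)^2/\tau_j$, and
$$\|e_j(x)^2/\tau_j\|_3\le C(vb)^{1/2}2^{-j/2}.$$
Summing over $j$ gives the last bound. ∎

*Proof of Proposition 5.4.* We use a small constant $\epsilon$ and a large constant $M$, both fixed in Step 4, and an arbitrary $\delta>0$.

*Step 1: Noise and bias.* A draw from $\hat f_{\mathcal X}$ is a randomly chosen $X_i$ plus $h\zeta$, with $\zeta$ standard Normal. Replace $\zeta$ by 0 when $|\zeta|>\log n$. With probability tending to 1 this changes none of the $n$ draws. Let $F^\circ$ be the distribution function of $X_1+h\zeta$ in the resampling case, and let $F^\circ=F$ otherwise. Put $e=N-nF^\circ$.

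By Rosenthal's (1970) inequality, a sum of independent $[0,1]$-valued variables with total mean $m$ has sixth central moment at most $C(1+m)^3$. In the resampling case we apply this first conditionally on $\mathcal X$, and then to the conditional mean. In both cases we obtain, for $-\infty\le x<y\le\infty$,
$$\|e(y)-e(x)\|_6\le C[1+n\{F^\circ(y)-F^\circ(x)\}]^{1/2}.\tag{5.9}$$
Also $E|e(x)|\le2n\{1-F^\circ(x)\}$.

Define $a(x)=n|f'(x)|+nh\,1\{|x|\le1\}$, so that $a(x)\asymp n(|x|+h)$ on $[-1,1]$. Use Taylor expansion near 0, continuity of $f'$ on the rest of $[-1,1]$, and (5.4) outside. This gives, uniformly on $[-\xi_-,\xi_+]$,
$$n(F^\circ-F)''=o(a),\qquad n(\phi_h*f'-f')=o(a),\tag{5.10}$$
where $\phi_h(x)=h^{-1}\phi(x/h)$. In the same range $a(x+hy)\le C(1+|y|)a(x)$ for $|y|\le\log n$. On $[1,\xi]$ we also have $n(F^\circ-F)^{(r)}=o(aL^{2-r})$ for $r=0,1$.

*Step 2: Cells.* Define $1=z_0<z_1<\cdots$ by $f(z_k)=e^{-k}f(1)$, and put
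$$L_k=L(z_k),\qquad v_k=nf(z_k),\qquad m_k=v_kL_k,\qquad\kappa_k=h^2v_k/L_k.$$
By (5.1), $z_{k+1}-z_k\asymp L_k$ and $L_{k+1}/L_k\to e^\gamma$. Over a bounded number of cells around $z_k$, the functions $nf$, $n\bar F$ and $h^2a$ are of sizes $v_k$, $m_k$ and $\kappa_k$, respectively. Moreover, for each real $r$ with $r\gamma<1$,
$$v_jL_j^r\le Ce^{-c(j-k)}v_kL_k^r\qquad(j\ge k).\tag{5.11}$$

Let $k_0$ be the first index with $\kappa_k<M$. Then $h^2a\ge cM$ on $[0,z_{k_0+3}]$. On the other hand, $h^2a(\xi+s_1\ell)\asymp h^2\lambda/\ell\to0$. Hence $z_{k_0+3}<\xi+s_1\ell$ for large $n$. Also $m_k=\kappa_k(L_k/h)^2\to\infty$ uniformly in $k\le k_0$.

Take a smooth partition of unity on the line with the following members. There is one function $\theta_0$, supported in $I_0=[-z_{1,-},z_{1,+}]$. For each $k\ge1$ there is a function $\theta_k$, supported in $I_k=[z_{k-1},z_{k+1}]$, with $|\theta_k^{(r)}|\le CL_k^{-r}$ for $r\le2$. There are corresponding functions on the left. Let $\sum'$ denote summation over the central cell and over $1\le k\le k_0$ in each tail, and put $\Theta=\sum'\theta_k$.

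Apply Lemma 5.5 on $I_0$ with $(v,b)=(n,h)$, and on $I_k$ with $(v,b)=(v_k,L_km_k^{-1/3})$. Its hypotheses follow from (5.9). The values of $v^{1/2}b^{-3/2}$ are of sizes $nh$ and $v_k/L_k$, respectively. Call the resulting functions $W_0$ and $W_k$. Put $B_0(x)=\epsilon nh^2(|x|+h)$, $B_k=\epsilon\kappa_k$, and
$$W=\sum\nolimits'\theta_kW_k+n\Theta\,(F^\circ-F),\qquad B=\sum\nolimits'\theta_kB_k.$$
For large $n$, and with $C$ independent of $\epsilon$ and $M$,
$$|W''|\le C\epsilon a,\qquad B\le C\epsilon h^2a,\qquad|W'|+|B'|\le C\epsilon nf.\tag{5.12}$$

*Step 3: The sharpened data.* Choose $\delta'>0$ and a twice continuously differentiable function $V$ on $\mathcal S$ such that
$$V=U\text{ for }s\le s_1,\qquad V''>0,\qquad V'\le-1-2\delta',\qquad\int|\max(V,0)-V_0|\le\delta.$$
This is possible because $u(s_1)>1$: let $-V'$ fall quickly from $u(s_1)$ to a value just above 1, and decrease slowly thereafter. Let $s_4$ be the zero of $V$. For $0<x\le\xi+(s_4+1)\ell$ put
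$$Q_0(x)=nF(x)+\lambda\ell\,(U-V)\{(x-\xi)/\ell\}.$$
Make the reflected definition on the left, and put $Q_0(0)=nF(0)$.

By (5.2), $\{n-Q_0(\xi+\ell s)\}/(\lambda\ell)\to V(s)$ locally uniformly with two derivatives. Hence, for large $n$, on the positive part of its domain $Q_0$ satisfies $Q_0''<0$ and $Q_0'\ge(1+\delta')\lambda$. It reaches the value $n$ at $\xi+\{s_4+o(1)\}\ell$.

Put $Q=Q_0+W$. On the support of $\Theta$ we have $Q_0=nF$, and off that support $W=B=0$. By (5.12), both $Q-B$ and $Q+B$ are increasing if $\epsilon$ is small. Let $\Pi$ denote truncation to $[0,n]$, and define
$$N_{\mathcal Z}=\big\lfloor\Pi\{\operatorname{median}(Q-B,\,N,\,Q+B)\}\big\rfloor.$$
Extend both $N_{\mathcal Z}$ and $\Pi Q_0$ by 0 to the left of the domain of $Q_0$, and by $n$ to the right. The function $N_{\mathcal Z}$ is increasing, right-continuous and integer-valued, so it defines $n$ points $\mathcal Z$.

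The truncation is inactive on the support of $\Theta$, because the increasing functions $Q\pm B$ equal $nF$ at its ends. Outside that support, the points of $\mathcal Z$ are the solutions of $Q_0(x)=j$ with $1\le j\le n$.

*Step 4: Shape in the central region.* Put $g=n\hat f_{\mathcal Z}$. Consider $x\in[0,z_{k_0+2}]$, or in the corresponding interval on the left. Write $N_{\mathcal Z}=nF+W+R$. Then $|R|\le B+1$ within distance $h\log n$ of $x$, and $|R|\le Cn$ everywhere. We have
$$g'=n\phi_h*f'+\phi_h*W''+\phi_h''*R.$$
Contributions from distances greater than $h\log n$ are smaller than any power of $n^{-1}$. Using (5.12) and $h^2a\ge cM$, we obtain
$$|g'-n\phi_h*f'|+h\,|g''-n(\phi_h*f')'|\le C(\epsilon+M^{-1})\,a,\tag{5.13}$$
with $C$ independent of $\epsilon$, $M$ and $\delta$.

For $|x|\ge h$ we have $a\le Cn|f'|$. For $|x|\le h$ we have $a\le Cnh$, and $(\phi_h*f')'\to f''(0)<0$ uniformly. Fix $\epsilon$ and $M^{-1}$ sufficiently small. Then (5.10) and (5.13) show that, for large $n$, $g'$ has the sign of $f'$ when $|x|\ge h$, and $g''<0$ on $[-h,h]$. So $g$ is unimodal in this region.

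*Step 5: Shape in the tail.* Clearly $g'<0$ beyond $\max\mathcal Z$. Let $z_{k_0+2}\le x\le\max\mathcal Z$; all estimates in this step are uniform in such $x$. Put
$$\rho=hQ_0'(x)\ge(1+\delta')h\lambda,\qquad\eta=-hQ_0''(x)/Q_0'(x)\asymp h/L(x).$$
By (5.4) and Step 3, $Q_0''(x+hy)/Q_0''(x)\to1$ for $|y|\le2\log n$. In that range, therefore,
$$Q_0(x+hy)-Q_0(x)=\rho\,[\,y-\tfrac12\eta y^2\{1+o(1)\}].$$
For integers $j$ put $t_j=\{j-Q_0(x)\}/\rho$. When $|t_j|\le\log n$, the equation $Q_0(x+hy_j)=j$ has the solution
$$y_j=t_j+\tfrac12\eta t_j^2\{1+o(1)\}.$$

Let $\omega(y)=y\phi(y)$, so that $h^2g'(x)=\sum_i\omega\{(Z_i-x)/h\}$. Indices $j>n$ do not correspond to points of $\mathcal Z$, but they have $y_j>0$, and including them can only increase the sum. Hence, by Taylor expansion and (5.3),
$$\begin{aligned}h^2g'(x)&\le\sum_{|t_j|\le\log n}\omega(y_j)+O(n^{-2})\\&=\sum_{j\in\mathbb Z}\omega(t_j)+\frac\eta2\sum_{j\in\mathbb Z}t_j^2\,\omega'(t_j)+o(\eta\rho).\end{aligned}$$
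The $t_j$ form a lattice with spacing $1/\rho$, and $|\hat\omega(t)|=2\pi|t|e^{-2\pi^2t^2}$. By Poisson summation and (5.3), the first sum on the last line is at most
$$C\rho^2e^{-2\pi^2\rho^2}\le\rho\,T^{-1-2\delta'+o(1)}=o(\eta\rho).$$
The second is a Riemann sum, asymptotic to $\rho\int t^2\omega'(t)\,dt=-2\rho$. Thus $h^2g'(x)\le-\eta\rho\{1+o(1)\}<0$. Together with Step 4, this shows that $\mathcal Z$ is feasible for all large $n$, whatever the sample.

*Step 6: The distance moved.* On the support of $\Theta$ we have $\Delta=0$, $|N_{\mathcal Z}-N|\le1+(|N-Q|-B)_+$, and
$$N-Q=\sum\nolimits'\theta_k(e-W_k)+(1-\Theta)(N-nF).$$
Consequently
$$\begin{aligned}\|N_{\mathcal Z}-N-\Delta\|\le{}&\sum\nolimits'\int_{I_k}(|e-W_k|-B_k)_++\int(1-\Theta)|N-nF|\\&+\|\Pi Q_0-nF-\Delta\|+\sum_\pm O(\xi_\pm+\ell_\pm).\end{aligned}\tag{5.14}$$
The last term accounts for rounding, and is $o(d)+o(h^{-1})$. By (5.2), the third is at most $\{\delta+o(1)\}\sum_\pm\lambda_\pm\ell_\pm^2$.

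For the first term use $E(|Y|-b)_+\le\min(\|Y\|_3,\|Y\|_3^3/b^2)$. By Lemma 5.5, the expected contribution of $I_0$ is at most
$$C\int\frac{(nh)^{3/2}}{\{nh^2(|x|+h)\}^2}\,dx\le Ch^{-1}.$$
Put $q_k=(h^3v_kL_k^{-2})^{1/3}$. The expected contribution of $I_k$ is at most
$$CL_k\min(m_k^{1/3},\,m_k/\kappa_k^2)=Ch^{-1}L_k^2\min(q_k,q_k^{-3}).$$
By (5.11), $\sum_k\min(q_k,q_k^{-3})\le C$. Since $L$ is monotone, $L_k\le C(1+\ell)$ when $z_k\le\xi$. These cells therefore contribute at most $Ch^{-1}(1+\ell^2)$ in all.

For the second term in (5.14), the bias satisfies
$$n\int_{z_{k_0}}^\infty|F^\circ-F|\le nh\bar F(z_{k_0-1})\le Ch^{-1}\kappa_{k_0}L_{k_0}^2\le Ch^{-1}(1+\ell^2).$$
Since $1-F^\circ(x)\le\bar F(x-h\log n)$, Step 1 gives
$$\int_{z_{k_0}}^\infty E|e|\le C\sum_{k\ge k_0-1}L_k\min(m_k^{1/2},m_k).$$
When $z_k\le\xi$, bound the summand by $L_km_k^{1/2}=h^{-1}L_k^2\kappa_k^{1/2}$. By (5.11) these terms sum to at most $Ch^{-1}(1+\ell^2)$. When $z_k>\xi$, bound it by $L_km_k^r$, where $r\in[\frac12,1)$ satisfies $(1+r^{-1})\gamma<1$. Such an $r$ exists because $\gamma<\frac12$. By (5.11) these terms sum to at most $C\ell(\lambda\ell)^r=o(\lambda\ell^2)$.

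Finally, $h^{-1}\ell^2=o(\lambda\ell^2)$ because $h\lambda\to\infty$. The expectation of (5.14) is thus at most $\{C\delta+o(1)\}d+Ch^{-1}$, with $C$ independent of $\delta$. As $\delta$ is arbitrary, the infimum in the proposition, computed after the replacement in Step 1, has expectation $o(d)+O(h^{-1})$. Markov's inequality completes the proof. ∎

### 5.4. Proofs of Theorems 3.2 and 3.3

Lemma 5.2 gives $\|\Delta\|=d$ for large $n$. The upper bound in (3.3) now follows from (2.1) and Proposition 5.4. In particular $\widehat D=o_p(n)$.

Since $\lambda\ell\to\infty$, Chebyshev's inequality and (5.2) show that (5.7) holds in probability at each point. By monotonicity, every subsequence has a further subsequence along which, almost surely, the hypotheses of Lemma 5.3 hold in both tails with $\mathcal Z=\mathcal Y$. As $\widehat D=D_++D_-$, this proves the lower bound in (3.3).

If $\beta=0$ then $hd_+\to\infty$. If $\beta>0$ then $\xi\asymp(\log n)^{1/\beta}$, and so $hd_+\asymp(\log n)^{2/\beta-3/2}$. Thus $hd$ is bounded when $\min(\beta_+,\beta_-)\ge4/3$, and diverges otherwise. This gives the last two assertions of Theorem 3.2.

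The vector $h^{-1}(\hat f_{\mathcal X}'(-h),\hat f_{\mathcal X}'(h))$ has bounded mean and covariance matrix $(nh^5)^{-1}\{f(0)\Sigma+o(1)\}$. Here $\Sigma$ is the Gram matrix of the linearly independent functions $\phi'(\cdot\pm1)$. By Lyapunov's central limit theorem, for each $A>0$ the event
$$\hat f_{\mathcal X}'(-h)<-Ah,\qquad\hat f_{\mathcal X}'(h)>Ah$$
has probability bounded away from zero for large $n$. On this event, unimodality requires one of the two derivatives to change by at least $Ah$. But $\sup|\hat f_{\mathcal Y}'-\hat f_{\mathcal X}'|\le C\widehat D/(nh^3)$, by the mean value theorem, as at Hall and Kang's (5.1). Hence $\widehat D\ge cAh^{-1}$ on the event. This completes the proof of Theorem 3.2.

For Theorem 3.3, refine the subsequence so that $\widehat D/d\to1$ almost surely and $d_+/d$ converges. The lower bounds for the two tails then force $D_\pm=d_\pm+o(d)$. If the limit of $d_+/d$ is positive, then $D_+/d_+\to1$ and the second part of Lemma 5.3 applies. If the limit is zero, then
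$$\int_0^\infty|N_{\mathcal Y}-N_{\mathcal X}-\Delta|\le D_++d_+=o(d).$$
The left tail is treated in the same way, and (3.4) and (3.5) follow.

### 5.5. Proof of Theorem 3.4

Suppose first that (C) holds and $\min(\beta_+,\beta_-)<4/3$. Generate $\mathcal X^*$ from $\hat f_{\mathcal Y}$, and $\mathcal X^\circ$ from $\hat f_{\mathcal X}$, by applying the two quantile functions to the same $n$ independent uniform variables. Put $G=\phi_h*(N_{\mathcal Y}-N_{\mathcal X})$.

Given $\mathcal X$, the difference $N_{\mathcal X^*}(x)-N_{\mathcal X^\circ}(x)$ has mean $G(x)$ and is, up to sign, binomial. Therefore
$$E\big(\|N_{\mathcal X^*}-N_{\mathcal X^\circ}-G\|\ \big|\ \mathcal X\big)\le\int\sigma(|G|)\le\int\sigma(|\Delta|)+2\|G-\Delta\|,$$
where $\sigma(t)=\min(t^{1/2},2t)$ has Lipschitz constant 2. Since $\lambda\ell\to\infty$, rescaling and dominated convergence give $\int\sigma(|\Delta|)=o(d)$. Also $\|\phi_h*\Delta-\Delta\|\le h\|\Delta'\|=o(d)$, because $h/\ell\to0$. So (3.4) gives $\|G-\Delta\|=o_p(d)$. It follows that
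$$\|N_{\mathcal X^*}-N_{\mathcal X^\circ}-\Delta\|=o_p(d).$$
By Proposition 5.4, $N_{\mathcal X^\circ}+\Delta$ lies within $o_p(d)+O_p(h^{-1})=o_p(d)$ of a feasible counting function. Hence $\widehat D^*=o_p(d)$, whereas $\widehat D/d\to1$ in probability.

Now suppose $P(|X_1|>x)=x^{-\nu+o(1)}$ with $0<\nu\le1$, and put $\epsilon=1/100$. With probability tending to 1, the range of $\mathcal X$ exceeds $2n^{1/\nu-\epsilon}$ and $\sum|X_i|\le n^{1/\nu+\epsilon}$. The latter follows from $(\sum|X_i|)^r\le\sum|X_i|^r=O_p(n)$ for $0<r<\nu$.

If adjacent points of $\mathcal Y$ are a distance $t$ apart, then $nh\hat f_{\mathcal Y}$ is at least $\phi(0)$ at each of them, and at most $n\phi\{t/(2h)\}$ at their midpoint. Unimodality forces $t\le h(8\log n)^{1/2}$. So the range $R$ of $\mathcal Y$ is at most $n^{4/5+o(1)}$. As $\widehat D$ is at least the difference between the two ranges, $\widehat D\ge n^{1/\nu-\epsilon}$ with probability tending to 1.

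Moving every point to 0 is feasible, so $\sum|Y_i|\le2\sum|X_i|$. The sample $\mathcal X^*$ is obtained by resampling from $\mathcal Y$ and adding Normal errors with standard deviation $h$. Since $\mathcal Y$ is itself feasible, the binomial variance formula and the Cauchy–Schwarz inequality give
$$E(\widehat D^*\mid\mathcal X)\le nh+\int\min(N_{\mathcal Y},\bar N_{\mathcal Y})^{1/2}\le nh+\Big(R\sum|Y_i|\Big)^{1/2}.$$
This is $O_p(n^{4/5}+n^{2/5+1/(2\nu)+\epsilon})=o_p(n^{1/\nu-\epsilon})$.

In both cases $\widehat D^*/\widehat D\to0$ in probability. Therefore $E\hat p=P(\widehat D^*\ge\widehat D)\to0$, which completes the proof.
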